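# Inertia Estimation of Multi-Rotor UAVs without Yaw Commands: An Area Inequality and a Curvature Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade controller turns a thrust direction into an attitude by a heading rule, which is usually regarded as a convention. This paper shows that the rule governs how well the inertia of a rigid vehicle can be estimated. At constant Euler yaw, with roll and pitch below 90°, every closed roll-pitch loop excites all six inertia parameters at least in proportion to its area divided by its duration. The constant is explicit and is sharp in the small-tilt limit. For a general smooth heading rule, such an inequality holds near every thrust direction if and only if the surface that the rule defines in SO(3) has nonpositive Gauss curvature. The Euler rule is flat. The minimal-rotation rule is positively curved, and under it uniform level circular flight does not identify the inertia. Finally, for bounded band-limited yaw, tilt bounded away from 90°, and bounded angular rate and acceleration, the filtered inertia regressor is persistently exciting exactly when the angular velocity is.

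## I. INTRODUCTION

A transport UAV takes off with a new load on each mission, so its mass and inertia are best estimated in flight. Shi, Li and Dong [1] combine a cascade RISE controller with the filtered estimator of [2] for this purpose. Their Assumption 1 requires the regressors to be persistently exciting (PE) [3], and they regard it as easy to fulfil.

The user, however, does not choose the attitude. Roll and pitch follow from the position reference and the wind, and the remaining degree of freedom is fixed by a heading rule. The rule of [1] prescribes an Euler yaw angle, as in [4]. The Hopf-fibration rule [5], at zero yaw, takes the smallest rotation that produces the thrust direction. Such rules are sections of the bundle $SO(3)\to S^2$ [6]. We ask: *which flights make the inertia regressor exciting, and does the answer depend on the heading rule?*

Several approaches to excitation are available. Ahmed *et al.* [7] identify a spacecraft inertia from periodic commands that pass a rank test on the regressor. Swevers *et al.* [8] optimize exciting trajectories numerically. Wensing *et al.* [9] characterize the inertial parameters that no trajectory can reveal. More recently, Thapa and Bai [10] estimate quadrotor parameters under rank conditions on stored data, and Kobayashi and Putkaradze [11] analyze the local sensitivity of inertia estimation from torque-free motion.

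These results leave two gaps. First, rank tests treat one trajectory at a time and give no excitation level valid for a whole class of flights. Second, they do not reduce excitation of the regressor to a simple property of the motion, as Boyd and Sastry [12] did for linear plants. To the best of our knowledge, the role of the heading rule has not been studied.

The contributions are the following.

1. At constant Euler yaw, the excitation of a closed upright loop is bounded below by its area, whatever its shape and timing (Theorem 1). A least-squares error bound follows, and its order is optimal on circles (Corollary 1).
2. A heading rule admits this bound locally if and only if its Gauss curvature is nonpositive (Theorem 2).
3. Under Assumptions 1 and 2 below, which allow sinusoidal yaw, PE of the filtered regressor is equivalent to PE of the body rate (Theorem 3). This gives the exact wind threshold for a perfectly tracked circle (Corollary 2).

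All results concern the regressor along a given attitude history. No claim is made about the stability of a particular controller.

Section II gives the model, Section III the heading rules, and Section IV the estimation problem. Section V contains the theorems, Section VI gives exact examples, and Section VII concludes.

## II. DYNAMIC MODEL

Let $\eta_1$ be the position, $R=R_z(\psi)R_y(\vartheta)R_x(\phi)$ the attitude, and $\omega$ the body rate. The vehicle obeys
$$
m\ddot\eta_1=F-mge_3-\Delta_1,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega+\omega\times J\omega=\tau_B-\Delta_2. \tag{1}
$$
Here $F$ is the thrust along $Re_3$, $\tau_B$ is the torque, and $\Delta_1,\Delta_2$ are disturbances. The unknown $J$ lies in the space $\mathbb S$ of symmetric $3\times3$ matrices. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

In [1], $\omega$ is approximated by the Euler-angle rates. We keep the exact rate, because at constant yaw that approximation removes $J_{33}$ from the model.

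The inertia regressor is the linear map
$$
\Psi(t)D\triangleq D\dot\omega+\omega\times D\omega,\qquad D\in\mathbb S .
$$
The matrix $D$ stands for a difference of two inertias, so it may be indefinite or singular.

**Property 1.** The vector $\ell\triangleq RD\omega$ satisfies $\dot\ell=R\,\Psi D$.

The next two assumptions are used only in Section V-D.

**Assumption 1.** $|\phi|,|\vartheta|\le\alpha<\pi/2$, and $\dot\phi,\dot\vartheta$ are bounded and Lipschitz.

**Assumption 2.** The yaw $\psi$ extends to an entire function that is bounded on every horizontal strip.

Assumption 2 covers constants, finite sums of sinusoids, and all bounded band-limited signals.

## III. HEADING RULES

A *heading rule* is a smooth map $\mathcal R:U\to SO(3)$, with $U\subset S^2$ open, such that $\mathcal R(b)e_3=b$. In local coordinates $z=(z_1,z_2)$, a flight that obeys the rule has
$$
\omega=W_1(z)\dot z_1+W_2(z)\dot z_2,
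$$
where $W_1,W_2$ are linearly independent. Equality of the mixed derivatives of $\mathcal R$ gives
$$
\partial_1W_2-\partial_2W_1=-W_1\times W_2. \tag{2}
$$
The metric $W_i\cdot W_j$ has area element $dS=|W_1\times W_2|\,dz_1\wedge dz_2$. Its Gauss curvature $K$ is called the *curvature of the rule*. We put $\nu\triangleq W_1\times W_2/|W_1\times W_2|$.

A *patch* is a bounded open convex set in a chart, with closure inside the chart. A *loop* is a path $z(t)$, $0\le t\le T$, in a patch, with Lipschitz derivative and $z(0)=z(T)$. It may stop or cross itself, and its two end velocities may differ. If $w$ is its winding number, its *area* is
$$
\mathcal A\triangleq\int|w|\,dS .
$$
Both lobes of a figure eight therefore count positively.

### A. Euler Rule

The construction in [1] sets $\psi=\psi_d$. For constant $\psi_d$ we rotate the earth frame so that $\psi_d=0$. With $z=(\phi,\vartheta)$,
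$$
\mathcal R=R_y(\vartheta)R_x(\phi),\qquad \omega=(\dot\phi,\ \dot\vartheta\cos\phi,\ -\dot\vartheta\sin\phi). \tag{3}
$$
The metric is $d\phi^2+d\vartheta^2$. Hence $K=0$, and $dS$ is ordinary area in the roll-pitch plane.

### B. Minimal-Rotation Rule

Here $\mathcal R(b)$ is the rotation about a horizontal axis that takes $e_3$ to $b\ne-e_3$. The quaternions of these rotations lie on a great two-sphere. The surface is thus totally geodesic, and $K$ equals the sectional curvature $1/4$ of $SO(3)$.

## IV. PARAMETER ESTIMATION

### A. Estimation over One Loop

Given exact records of $\omega$ and $\tau_B$, the least-squares estimate $\hat J$ minimizes $\int_0^T|\tau_B-\Psi X|^2dt$ over $X\in\mathbb S$. Its accuracy is controlled by the *area inequality*
$$
\int_0^T|\Psi(t)D|\,dt\ \ge\ c\,\frac{\mathcal A}{T}\,\|D\|\qquad\text{for all }D\in\mathbb S. \tag{4}
$$

### B. Online Estimation

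The estimators of [1], [2] use the filtered regressor
$$
\lambda_f\dot\Psi_f+\Psi_f=\Psi,\qquad \Psi_f(0)=0,\qquad \lambda_f>0. \tag{5}
$$
Let $\mathcal L\subset\mathbb S$ be a subspace, for example the diagonal matrices used in [1]. A family of linear maps $X(t):\mathbb S\to\mathbb R^3$ is *PE on* $\mathcal L$ if there are $T,\mu>0$ such that
$$
\int_t^{t+T}|X(s)D|^2ds\ge\mu\|D\|^2\qquad\text{for all }t\ge0,\ D\in\mathcal L. \tag{6}
$$
PE of $\Psi_f$ keeps the matrix $P_2$ of [1] uniformly positive definite for $t\ge T$ without an added offset.

## V. EXCITATION ANALYSIS

### A. Two Lemmas on Loops

Both lemmas use the linear interpolation of a loop on a fine time grid. Its position and velocity converge uniformly to those of the loop. After subdivision at all vertices and crossings, this polygon is a closed walk in a finite plane graph. A shortest closed subwalk is either a simple polygon or a single edge traversed in both directions.

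**Lemma 1.** Let $B(z)$ be a continuous $n\times2$ matrix on a patch, and let $\mathcal C\subset\mathbb R^n\setminus\{0\}$ be an open convex cone. If a loop satisfies $B(z)\dot z\in\mathcal C$ at all times, then so does some regular $C^1$ simple closed curve in the patch.

*Proof.* By compactness, a fine interpolating polygon satisfies the condition on each closed edge. No edge is traversed in both directions, since $\mathcal C\cap(-\mathcal C)=\emptyset$. A shortest closed subwalk is therefore a simple polygon. At each vertex, $B$ maps all convex combinations of the incoming and outgoing velocities into $\mathcal C$. The same holds near the vertex, so the corner can be replaced by a small circular arc. ∎

**Lemma 2.** Let $p$ be a smooth one-form and $f$ a smooth function on a patch, with $|f|\le b$ and $d(fp)\ge c\,dS$. Then every loop satisfies $b\int_0^T|p(\dot z)|\,dt\ge c\mathcal A$.

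*Proof.* We may assume $c>0$. For a simple polygon the claim follows from Green's theorem. Repeated removal of shortest closed subwalks splits any closed polygon into doubly traversed edges and simple polygons with interiors $G_i$. Almost everywhere $w=\sum_i\pm\mathbf 1_{G_i}$, so summation proves the claim for closed polygons. As the grid is refined, the line integrals converge, and the winding numbers converge off the image of the loop, which is a null set. Fatou's lemma completes the proof. ∎

### B. Constant Euler Yaw

For $0<\alpha<\pi/2$, define
$$
\sigma\triangleq\frac{2\alpha}{\sin2\alpha},\qquad c(\alpha)\triangleq\frac{\cos^2\alpha}{\sqrt{\sigma^2+\alpha^2(1+\sigma)^2}} .
$$
Then $c(\alpha)\to1$ as $\alpha\to0$, and $c(\pi/6)>0.44$.

**Theorem 1.** Under the Euler rule (3), every loop with $|\phi|,|\vartheta|\le\alpha$ satisfies (4) with $c=c(\alpha)$. No constant larger than $1+\alpha$ is valid for all these loops.

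*Proof.* For the first claim, continuity in $\alpha$ allows us to assume that the loop lies in the open square.

*Step 1: the vector $\ell$ must change.* We show that for every $t_0$,
$$
\max_t|\ell(t)-\ell(t_0)|\ge\cos^2\alpha\,|\ell(t_0)|. \tag{7}
$$
Suppose not, and define $\chi\in(0,\pi/2)$ by $\sin\chi=\cos^2\alpha$. Then $\ell(t)$ stays in the open circular cone $\mathcal C$ with axis $\ell(t_0)$ and half-angle $\chi$. Since $\ell$ is linear in $\dot z$, Lemma 1 gives a regular simple closed curve with the same property.

At a highest and a lowest point of this curve, $\dot\vartheta=0$ and $\dot\phi$ has opposite signs. By (3), the attitudes at these points, suitably labeled, satisfy
$$
R_1De_1\in\mathcal C,\qquad -R_2De_1\in\mathcal C.
$$
Thus $R_1^TR_2$ turns the nonzero vector $De_1$ by more than $\pi-2\chi$.

On the other hand, $R_1^TR_2$ is conjugate to $R_y(\vartheta_2-\vartheta_1)R_x(\phi_2-\phi_1)$. Its rotation angle $\Theta$ therefore satisfies
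$$
\cos\frac\Theta2=\cos\frac{\vartheta_2-\vartheta_1}{2}\,\cos\frac{\phi_2-\phi_1}{2}\ge\cos^2\alpha=\sin\chi .
$$
Hence $\Theta\le\pi-2\chi$, a contradiction.

*Step 2: the vehicle must turn about every body axis.* Let $a$ be a unit vector and $I\triangleq\int_0^T|a\cdot\omega|\,dt$. After replacing $a$ by $-a$ if needed, $a\cdot\omega=p(\dot z)$ with
$$
p=a_1\,d\phi+\rho\sin(\phi-\phi_0)\,d\vartheta,\qquad \rho\ge0,\quad a_1^2+\rho^2=1,\quad|\phi_0|\le\frac\pi2. \tag{8}
$$

We first choose $\phi_1$ so that $f=(\phi-\phi_1)/\sin(\phi-\phi_0)$ is smooth and $|f|\le\sigma$. If $|\phi_0|\le\alpha$, take $\phi_1=\phi_0$ and use the monotonicity of $x/\sin x$ on $(0,\pi)$.

Otherwise, $s(\phi)\triangleq|\sin(\phi-\phi_0)|$ is positive and concave on $[-\alpha,\alpha]$, and
$$
s(-\alpha)+s(\alpha)=2|\sin\phi_0|\cos\alpha\ge\sin2\alpha .
$$
So some $\phi_1\in[-\alpha,\alpha]$ satisfies $|\phi-\phi_1|\le\sigma s(\phi)$ at both endpoints. The left side is convex and the right side is concave, so the inequality holds in between.

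In both cases $d(fp)=\rho\,dS$, and Lemma 2 gives $\rho\mathcal A\le\sigma I$.

Next take $f=-\vartheta\,\mathrm{sgn}(a_1)$. Then $|f|\le\alpha$ and $d(fp)\ge(|a_1|-\alpha\rho)\,dS$. Lemma 2 and the previous bound give $|a_1|\mathcal A\le\alpha(1+\sigma)I$. Adding squares yields
$$
\mathcal A\le I\sqrt{\sigma^2+\alpha^2(1+\sigma)^2}. \tag{9}
$$

*Step 3: combination.* Let $a$ be a unit eigenvector of $D$ with eigenvalue $\pm\|D\|$. Then $|\ell|=|D\omega|\ge\|D\|\,|a\cdot\omega|$, so $|\ell(t_0)|\ge\|D\|I/T$ at some $t_0$. Property 1, (7) and (9) give (4).

*Step 4: sharpness.* For $D=e_3e_3^T$,
$$
\Psi D=\dot\omega_3e_3+\omega_3\,\omega\times e_3. \tag{10}
$$
Fly the boundary of $[0,\alpha]^2$, starting from $(\alpha,0)$. Cover the side $\phi=\alpha$ in time less than $T$, with a speed that is nonincreasing from $(1+\epsilon)\alpha/T$ to zero. Cover the other three sides from rest to rest. On these sides $\omega_3=0$, so
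$$
\int_0^T|\Psi D|\,dt\le(1+\alpha)\max|\omega_3|\le(1+\alpha)(1+\epsilon)\frac{\mathcal A}{T}.
$$
Letting $\epsilon\to0$ proves the second claim. ∎

That a coning body accumulates rotation equal to the enclosed area is classical [13]. This fact concerns the mean of one rate component, whereas the torque must reveal changes of momentum. Step 1 supplies these changes for every $D$, including indefinite ones.

**Corollary 1.** Let $|\Delta_2|\le\delta$. For a loop as in Theorem 1 with $\mathcal A>0$, the least-squares estimate is unique and
$$
\|\hat J-J\|\le\frac{\delta T^2}{c(\alpha)\,\mathcal A}.
$$
On the uniformly traversed circle $\phi^2+\vartheta^2=\alpha^2$, no estimator can guarantee an error below $s\triangleq\delta T^2/(4\pi(1+\alpha)\mathcal A)$, provided that $J\pm se_3e_3^T$ are both admissible inertias.

*Proof.* Uniqueness follows from (4). The function $\Psi(\hat J-J)$ is an orthogonal projection of $\Delta_2$ in $L^2$. Its $L^1$ norm is therefore at most $\delta T$, and (4) gives the upper bound.

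On the circle, take $D=e_3e_3^T$. By (3) and (10),
$$
|\Psi D|\le(1+\alpha)\alpha^2(2\pi/T)^2=\delta/s .
$$
The inertias $J\pm sD$, with disturbances $\mp s\Psi D$, produce the same motion under the same torque. ∎

### C. General Heading Rules

For a unit vector $a$, let $p_i\triangleq a\cdot W_i$, so that $a\cdot\omega=p\cdot\dot z$. We regard $p$ both as a one-form and as a plane vector field. By (2),
$$
dp=-(a\cdot\nu)\,dS. \tag{11}
$$
The zeros of $p$ are the characteristic points of the surface for a left-invariant contact structure. Counting their indices is a standard device of contact geometry [14]; see [15] for their metric invariants. The next lemma is a form of the Gauss equation.

**Lemma 3.** The field $p$ vanishes exactly where $\nu=\pm a$. At such a point, $N\triangleq(\partial_jp_i)$ satisfies
$$
|N_{12}-N_{21}|=|W_1\times W_2|,\qquad \det N=K\,|W_1\times W_2|^2 .
$$
Moreover, $N$ is invertible if and only if $d\nu$ is.

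*Proof.* The first claim is immediate, and (2) gives the first identity. For the bi-invariant metric $|\omega|^2$, the covariant derivative of $\partial_i\mathcal R$ along $\partial_j\mathcal R$ has body components $\partial_jW_i+\frac12W_j\times W_i$. The symmetric part of $N$ is thus the second fundamental form $\mathrm{II}$, up to sign, and
$$
\det N=\det\mathrm{II}+\tfrac14|W_1\times W_2|^2 .
$$
The Gauss equation, with ambient curvature $1/4$, gives the second identity. Differentiating $\nu\cdot W_i=0$ gives $N_{ij}=\mp W_i\cdot\partial_j\nu$, which proves the last claim. ∎

**Theorem 2.** For a heading rule on $U$, the following are equivalent.

(a) $K\le0$ on $U$.

(b) For every $c<1$, each point of $U$ has a patch in which all loops satisfy (4) with constant $c$.

(c) Each point of $U$ has a patch and a constant $c>0$ for which all loops in the patch satisfy (4).

*Proof.* Clearly (b) implies (c).

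*(a) implies (b).* We first show that no loop satisfies $a\cdot\omega>0$ at all times for a fixed unit vector $a$. Otherwise, Lemma 1 gives a regular simple closed curve with $p\cdot\dot z>0$. This inequality is open in $a$, so by Sard's theorem we may assume that $\pm a$ are regular values of $\nu$.

Along the curve, $p$ is homotopic to the tangent through nonvanishing fields. By the theorem of turning tangents, the indices of the enclosed zeros of $p$ add up to $+1$. By Lemma 3 and (a), each zero has index $-1$. This is a contradiction.

Now take a patch in which any two attitudes differ by a rotation of angle at most $\Theta<\pi/2$. Let $M=D\omega$, and suppose $M_0\triangleq M(t_0)\ne0$. The function $M_0\cdot M(t)=(DM_0)\cdot\omega(t)$ is positive at $t_0$ and cannot be positive throughout. It therefore vanishes at some $t_1$. Projection onto $M_0$ gives
$$
|\ell(t_1)-\ell(t_0)|=|M(t_1)-R(t_1)^TR(t_0)M_0|\ge|M_0|\cos\Theta. \tag{12}
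$$

Choose coordinates centered at the given point in which $W_1(0),W_2(0)$ are orthonormal. For a unit vector $a$, put
$$
f=p_2(0)z_1-p_1(0)z_2-a\cdot\nu(0).
$$
By (11), at the origin
$$
d(fp)=\big(p_1^2+p_2^2+(a\cdot\nu)^2\big)dS=dS .
$$
Hence, on a small disc, $|f|\le1+\epsilon$ and $d(fp)\ge(1-\epsilon)dS$ for all unit $a$. Lemma 2 gives $\int|a\cdot\omega|\,dt\ge\mathcal A(1-\epsilon)/(1+\epsilon)$.

Step 3 of Theorem 1, with (12) in place of (7), now yields (4) with $c=\cos\Theta\,(1-\epsilon)/(1+\epsilon)$. This constant approaches $1$ as the disc shrinks.

*(c) implies (a).* Suppose $K>0$ at a point. Take any patch around it, move the point to the origin, and let $a=\nu(0)$. Then $p=Nz+O(|z|^2)$.

Let $E$ be the plane rotation by $\pi/2$. By Lemma 3, $X=E^TN$ has positive determinant and nonzero trace. So $X$ or $-X$ is Hurwitz, and there is $Q\succ0$ for which $QX+X^TQ$ is definite. On the ellipse $z^TQz=\epsilon^2$, the tangent $EQz$ satisfies
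$$
p\cdot EQz=Xz\cdot Qz+O(\epsilon^3)\ne0
$$
for small $\epsilon$. The ellipse can therefore be flown with $a\cdot\omega$ equal to a constant $s>0$. By (11), $sT=|\oint p|\le\mathcal A$.

For $D=aa^T$ we have $\Psi D=s\,\omega\times a$. Hence
$$
\int_0^T|\Psi D|\,dt\le s\int_0^T|\omega|\,dt\le O(\epsilon)\,\frac{\mathcal A}{T},
$$
which contradicts (c). ∎

The Euler rule, with $K=0$, lies exactly on the boundary of this criterion.

### D. Time-Varying Yaw and Non-Closed Flights

**Lemma 4.** Let a motion defined for all $t\in\mathbb R$ satisfy Assumptions 1 and 2, and let $D\in\mathbb S$. Then $\Psi D=0$ almost everywhere if and only if $D\omega\equiv0$.

*Proof.* The "if" part is immediate. Let $\Psi D=0$, so that $\ell$ is constant, and suppose that $\ell\ne0$.

*Case 1: $\psi$ is constant.* The path $z=(\phi,\vartheta)$ is bounded. For any $\epsilon>0$ there are thus times $t_2\ge t_1+1$ with $|z(t_2)-z(t_1)|\le\epsilon$. The path
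$$
z(t)-\frac{t-t_1}{t_2-t_1}\big(z(t_2)-z(t_1)\big),\qquad t_1\le t\le t_2,
$$
is a loop in the square of half-width $\alpha+\epsilon$. Since $\dot z$ is bounded, its vector $RD\omega$ equals $\ell+O(\epsilon)$. This contradicts (7) for small $\epsilon$.

*Case 2: $D$ is invertible.* We use Sylvester's transformation [16]. Put $\tilde R=e^{\lambda t[\ell]_\times}R$. Then $\tilde R^T\ell=R^T\ell$, and the body rate of $\tilde R$ is $(D^{-1}+\lambda I)\tilde R^T\ell$. For large $\lambda$, the matrix $(D^{-1}+\lambda I)^{-1}$ is a physical inertia, and $\tilde R$ is a torque-free motion of that body.

By Jacobi's solution [17], [18, Ch. VI], the entries of the attitude of a torque-free rigid body extend to meromorphic functions of finite order on $\mathbb C$. They are rational in exponentials and theta functions of linear functions of $t$, and only exponentials remain in the degenerate cases. The entries of $R$ therefore have the same property. For real $t$,
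$$
e^{2i\psi}=\frac{R_{11}+iR_{21}}{R_{11}-iR_{21}},
$$
and the identity extends to $\mathbb C$. So $e^{2i\psi}$ is a zero-free entire function of finite order. By Hadamard's factorization theorem, $\psi$ is a polynomial. Being bounded, it is constant, and Case 1 applies.

*Case 3: $Dv=0$ for a unit vector $v$.* The quantity $h=\omega\cdot D\omega$ is constant, because $\dot h=2\omega\cdot\Psi D=0$. The vector $u=Rv$ is orthogonal to $\ell$ and satisfies $\dot u=R\omega\times u$. It thus moves on the great circle orthogonal to $\ell$ at the constant rate $R\omega\cdot\ell/|\ell|=h/|\ell|$.

If $h=0$, then $\omega$ is parallel to $v$, which forces $\ell=0$. So $u$ runs uniformly around the whole circle.

Choose the sign of $v$ so that $\kappa\triangleq\angle(v,e_3)\le\pi/2$. The vector $\gamma\triangleq R^Te_3$ stays within the angle $\beta\triangleq\arccos(\cos^2\alpha)<\pi/2$ of $e_3$. Hence $\angle(u,e_3)=\angle(v,\gamma)\le\kappa+\beta$. Since $u$ also visits the antipode of each of its values,
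$$
\pi-\kappa-\beta\le\angle(v,\gamma)\le\kappa+\beta. \tag{13}
$$
In particular, $\kappa>0$ and the great circle misses $\pm e_3$. The continuous azimuth of $u$ is therefore unbounded.

This azimuth equals $\psi$ plus the azimuth of $R_y(\vartheta)R_x(\phi)v$. The angles $\phi,\vartheta$ are continuous functions of $\gamma$ on the open upper hemisphere. So the second term is a continuous circle-valued function of $\gamma$ there, except at $\gamma=v$.

Cut the hemisphere along the meridian arc from $v$ down to the equator. The remainder is simply connected, so this function has a continuous real branch on it. The cut has length $\pi/2-\kappa<\pi-\kappa-\beta$. By (13) and the tilt bound, $\gamma(t)$ stays in a compact subset of the remainder. Both terms of the azimuth are therefore bounded, a contradiction. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold for a flight on $t\ge0$, and let $\mathcal L\subset\mathbb S$ be a subspace. Then $\Psi_f$ is PE on $\mathcal L$ if and only if $D\mapsto D\omega$ is PE on $\mathcal L$. These conditions imply that $\Psi$ is PE on $\mathcal L$, and the converse holds if $\dot\omega$ is uniformly continuous.

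For the full inertia matrix, the condition says that the vector $\omega$ is PE in $\mathbb R^3$. For a diagonal inertia, it says that each scalar $\omega_i$ is PE.

*Proof.* We use the standard method of limiting trajectories. Every sequence $t_n\to\infty$ has a subsequence along which the translates by $t_n$ of the Euler angles, their rates and $\Psi_f$ converge locally uniformly, and those of $\Psi$ converge weakly in $L^2_{\rm loc}$. The limit motion is defined on $\mathbb R$ and satisfies Assumption 1. By Montel's theorem, it also satisfies Assumption 2. The weak limit $\Psi^\infty$ is its regressor.

Suppose one of the three maps $X$ is not PE. Then (6) fails for $T=2n$ and $\mu=1/n$, on some window and for some unit $D_n\in\mathcal L$. Center the windows and pass to a subsequence. Weak lower semicontinuity gives a limit motion and a unit $D\in\mathcal L$ with $X^\infty D=0$.

Conversely, such a limit excludes PE whenever $X$ is uniformly continuous, because (6) then passes to the limit. The maps $D\mapsto D\omega$ and $\Psi_f$ are Lipschitz, and $\Psi$ is uniformly continuous when $\dot\omega$ is.

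The limit $\Psi_f^\infty$ is bounded on $\mathbb R$ and solves the differential equation in (5). Hence $\Psi_f^\infty D=0$ if and only if $\Psi^\infty D=0$. By Lemma 4, this holds if and only if $D\omega^\infty=0$. All claims follow. ∎

**Corollary 2.** Let the vehicle track exactly, at constant Euler yaw, a uniform horizontal circle with centripetal acceleration $a_c>0$. Consider all winds $\Delta_1$ with bounded first and second derivatives, horizontal part at most $\delta_h$, and vertical part at most $\delta_v<mg$ in magnitude. Then $\Psi$ and $\Psi_f$ are PE on $\mathbb S$ for every such wind if and only if $\delta_h<ma_c$.

*Proof.* The thrust is $F=m(\ddot\eta_1+ge_3)+\Delta_1$, so Assumption 1 holds. If $\delta_h\ge ma_c$, the wind $\Delta_1=-m\ddot\eta_1$ gives $\omega\equiv0$.

Let $\delta_h<ma_c$. In every limit motion, the horizontal part of $F$ winds indefinitely around zero without vanishing. By (3), $\vartheta$ and $\phi$ have the signs of $F_1$ and $-F_2$. So the path $(\phi,\vartheta)$ meets the line $\vartheta=0$ with both signs of $\phi$. It also has $\dot\vartheta\ne0$ somewhere in each half-plane $\pm\phi>0$.

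Suppose $a\cdot\omega\equiv0$ for a unit vector $a$, and use (8). If $a_1\ne0$, uniqueness for ordinary differential equations gives $\phi=\Phi(\vartheta)$, where $a_1\Phi'=-\rho\sin(\Phi-\phi_0)$. This contradicts the first property. If $a_1=0$, then $\phi=\phi_0$ whenever $\dot\vartheta\neq0$, which contradicts the second. So $\omega$ is PE, and Theorem 3 applies. ∎

## VI. EXAMPLES

### A. One Circle under Two Rules

In uniform level circular flight without wind, the thrust direction is $R_z(\Omega t)R_x(\beta)e_3$, with $\tan\beta=a_c/g$. Under the Euler rule, one lap determines all six entries of $J$ by Theorem 1.

Under the minimal-rotation rule,
$$
R=R_z(\Omega t)R_x(\beta)R_z(-\Omega t),\qquad \omega=\Omega\,R_z(\Omega t)\,(0,\ \sin\beta,\ \cos\beta-1)^T .
$$
Let $D_\beta\triangleq\mathrm{diag}(1-\cos\beta,\ 1-\cos\beta,\ -\cos\beta)$. Then $D_\beta\omega=\Omega(1-\cos\beta)R^Te_3$, so $\ell$ is constant and $\Psi D_\beta\equiv0$. All inertias $J+sD_\beta$ require the same torque. Thus even a diagonal inertia is not identifiable, at any bank angle $0<\beta<\pi/2$.

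### B. Role of the Assumptions in Theorem 3

In the last motion, $\omega$ is periodic and spans $\mathbb R^3$, so it is PE. Since $R_{11}=\cos^2\Omega t+\cos\beta\sin^2\Omega t>0$, its Euler yaw is bounded, periodic and real-analytic. Assumption 2 therefore cannot be weakened to these properties.

Next let $\phi=\frac12\sin t$ and $D=\mathrm{diag}(0,1,1)$. The motion $\psi=t$, $\vartheta=0$ has $\ell\equiv e_3$. The motion $\psi=0$, $\vartheta=t$ has $\ell\equiv e_2$. In both, $\omega$ is PE. So neither the bound on yaw nor the bound on tilt can be dropped.

### C. The Reference Used in [1]

Take $\eta_1=2\sin t\,(1,1,1)^T$ and $\psi=\sin(1.1t)$, without wind. The motion has period $20\pi$ and satisfies both assumptions.

At $t=\pi/2$ the thrust direction is stationary and $\dot\psi\ne0$, so $\omega$ is a nonzero multiple of $e_3$. At $t=0$ and $t=\pi$ the vehicle is level, and $(\omega_1,\omega_2,0)^T$ is a nonzero multiple of $R_z(-\psi)(1,-1,0)^T$. These two vectors are independent, because $\psi(0)=0$ and $0<|\psi(\pi)|<1$. Hence $\omega$ spans $\mathbb R^3$, and Theorem 3 shows that this reference excites the full inertia matrix in model (1).

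## VII. CONCLUSION

The heading rule of a cascade controller affects what can be learned about the inertia. At constant Euler yaw, every upright roll-pitch loop of nonzero area determines all six parameters, with an explicit error bound under torque disturbances. A local bound of this form exists exactly for rules of nonpositive curvature. Under Assumptions 1 and 2, excitation can be checked on the body rate alone.

The guaranteed excitation is quadratic in the size of the loop, so yaw commands remain useful when the tilt is small. Sensor noise and an unknown center of gravity were not treated.
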